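\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}[section]
\newcommand{\Xb}{\mathbf X}\newcommand{\Rb}{\mathbf R}\newcommand{\Cb}{\mathbf C}
\newcommand{\Fb}{\mathbf F}\newcommand{\Eb}{\mathbf E}\newcommand{\Sbb}{\mathbf S}
\newcommand{\Mb}{\mathbf M}\newcommand{\Pb}{\mathbf P}\newcommand{\Ib}{\mathbf I}
\newcommand{\Wb}{\mathbf W}\newcommand{\Zb}{\mathbf Z}\newcommand{\Ab}{\mathbf A}
\newcommand{\Bb}{\mathbf B}
\newcommand{\cX}{\mathcal X}\newcommand{\cS}{\mathcal S}\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}\newcommand{\cG}{\mathcal G}\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}\newcommand{\cN}{\mathcal N}
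\newcommand{\EE}{\mathbb E}\newcommand{\RR}{\mathbb R}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\Cov}{Cov}\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Exact Weak-Factor Boundary for Large-dimensional Matrix Factor Models with Overestimated Factor Numbers under Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

The theory of matrix factor models rests on conditions on a few joint moments of the idiosyncratic errors, and overestimating the factor numbers is a suggested remedy when the factors are weak. In this paper, we determine how weak the factors can be under such conditions and how much the remedy achieves. Suppose that both cross-sectional dimensions and the sample size are of order $n$, that the errors have summable joint cumulants up to order $D$, and that an estimator may report $m=o(n)$ loading directions. We show that the boundary for recovering the loadings, in terms of the sum of squares of the common component, is exactly of order $n^{3/2}(n/m)^{2/D}$. This holds for $D=8,16,24,\dots$ under unknown dependence and a generic factor covariance, and for $D=4,8,12,\dots$ under uncorrelated homoskedastic errors. Below the boundary, no estimator is asymptotically correlated with the loadings, even for a known error law whose moments up to order $D$ are those of independent normal variables. Above it, a polynomial-time spectral estimator succeeds, and with the true factor numbers a fixed number of least squares iterations gives the oracle rate. The lower bound needs no computational hardness assumption. It follows from a combinatorial inequality for the cumulants of Wick-ordered tensor invariants.

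\section{Introduction}

Approximate factor models summarize a large panel by a few common factors and place only weak restrictions on the remainder. Since \cite{bai2003}, these restrictions have mostly been summability conditions on the first four or eight joint moments of the errors. They are ample when the factors are pervasive. When the factors are weak, it matters precisely what is assumed; see \cite{onatski2012} and \cite{baing2023}.

For matrix-valued observations, \cite{wang2019} introduced the model
\begin{equation}\label{MFM}
\Xb_t=\Sbb_t+\Eb_t,\qquad \Sbb_t=\Rb\Fb_t\Cb^\top,\qquad t=1,\dots,T,
\end{equation}
with loadings $\Rb\in\RR^{p_1\times k_1}$ and $\Cb\in\RR^{p_2\times k_2}$, factors $\Fb_t\in\RR^{k_1\times k_2}$ and errors $\Eb_t$. Their estimator and its iterative refinement by \cite{han2024} use autocovariances and need serially uncorrelated errors. The $\alpha$-PCA method of \cite{chenfan2023} and the projected estimator of \cite{yu2022} allow weak dependence in all directions. Sufficient conditions on weak loadings are given by \cite{chenlam2024} and \cite{hou2026}. Building on \cite{fanliao2022}, \cite{he2023} start an iterative least squares algorithm from two projection matrices, under fourth-moment conditions on the errors. They suggest overestimating $k_1$ and $k_2$ when the signal is weak, and ask what effect this has in the matrix model. Their results take the projection matrices to be sufficiently aligned with the loadings. This leaves open when such matrices can be found from the data at all, and whether extra columns make them easier to find. For vector models, \cite{moon2015}, \cite{barigozzi2020} and \cite{liao2026} study how to make overestimation harmless. Our question is how much it gains.

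Put $\lambda^2=\sum_t\|\Sbb_t\|_F^2$ and let $p_1\asymp p_2\asymp T\asymp n$, so that pervasive factors have $\lambda^2\asymp n^3$. The closest optimality theory is for independent normal errors. There, exhaustive search works for $\lambda^2\gg n$, while known polynomial-time methods need $\lambda^2\gtrsim n^{3/2}$; the latter is necessary, up to factors $n^{o(1)}$, under a hardness conjecture \citep{montanari2014,hopkins2015,zhang2018}. We show that under moment conditions of order $D$, with $m$ working factors, the answer is instead
\begin{equation}\label{boundary}
\lambda^2\asymp n^{3/2}\Big(\frac nm\Big)^{2/D}.
\end{equation}
To our knowledge, this is the first exact boundary for model \eqref{MFM} under moment conditions.

Our contributions are as follows. Firstly, we prove that nothing can be recovered below \eqref{boundary}. We construct errors that have exactly the moments of Gaussian white noise up to order $D$ and yet contain many independent copies of the common component. Secondly, we attain \eqref{boundary}, with no logarithmic loss, by the eigenvectors of an explicit matrix. Thus the gap between statistical and computational limits disappears in these classes, and $m$ working factors lower the required signal by exactly the factor $m^{2/D}$. Thirdly, least squares iterations started from these eigenvectors reach the oracle rate as soon as recovery with the true factor numbers is possible. Finally, under the error conditions of \cite{he2023} alone, the boundary is $n^2$ for every $m=o(n)$, so that overestimation gains nothing there.

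Several ingredients come from elsewhere. Indistinguishable decoys are the usual obstruction in list-decodable estimation \citep{charikar2017}. A distribution whose low-degree moments are nearly those of independent variables can be repaired to match them exactly \citep{odonnell2018}, but in our problem that argument stops at $\lambda^2\asymp n^{3/2}$, even for one decoy. To go further we use the graph invariants of random tensor theory \citep{gurau2017}, whose Hermite versions were developed for statistical problems by \cite{kunisky2024}. The new steps are the inequality in Lemma \ref{faces} and the solution of a moment problem in Proposition \ref{realize}. Our fourth-order matrix is the tetrahedral matrix that \cite{ouerfelli2022} proposed for independent Gaussian noise. Our bound on the tensor spectral norm uses a rearrangement of the kind introduced by \cite{hopkins2015}.

Section 2 gives the lower bounds. Section 3 presents the estimators and their properties, and Section 4 discusses what remains open. All proofs are in the supplementary materials that follow the references.

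We use the following notation. Put $N=p_1p_2T$ and $n=\min(p_1,p_2,T)$. Calligraphic letters denote three-way arrays, such as $\cX=(\Xb_1,\dots,\Xb_T)$. A \emph{cell} is a triple $x=(i,j,t)$, and $e_x=e_{ijt}$ is the $(i,j)$ entry of $\Eb_t$. For a matrix $\Ab$, we write $\|\Ab\|$ for its spectral norm, $\nu_j(\Ab)$ for its $j$-th largest singular value, and $\Pb_{\Ab}$ for the projection onto its column space. The loss
$$\delta(\hat\Rb,\Rb)=\|(\Ib-\Pb_{\hat\Rb})\Pb_{\Rb}\|$$
vanishes when the estimated space contains the true one. For equal dimensions it is the sine of the largest principal angle. Constants $c,C$ may change from line to line.

\section{Limits of Loading Estimation under Moment Conditions}

In this section, we describe the error classes and show that loadings below the boundary cannot be estimated.

\subsection{The error classes}

\begin{asmp}\label{cum}
The errors have mean zero, and for $2\le r\le D$,
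$$\max_{x_1}\sum_{x_2,\dots,x_r}|\cum(e_{x_1},\dots,e_{x_r})|\le K .$$
Here $K\ge1$ and the even integer $D\ge4$ are fixed.
\end{asmp}

This is the weak dependence condition of \cite{brillinger1981}. It allows heteroskedasticity, nonstationarity and nonseparable correlation. It holds for linear processes $e_x=\sum_ya_{xy}\varepsilon_y$ whose coefficients have bounded absolute row and column sums and whose innovations are independent and centered with bounded $D$-th moments.

We call an array \emph{Gaussian to order $D$} if all its joint moments of degree at most $D$ equal those of independent $\cN(0,1)$ variables. Such an array satisfies Assumption \ref{cum} with $K=1$. It also satisfies every other condition on these moments that Gaussian white noise satisfies. One example is Assumption 3.2 of \cite{he2023}. It asks for mean zero and, uniformly in the indices that are not summed,
\begin{equation}\label{HZZ}
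\sum_{s,l,h}|\EE e_{ijt}e_{lhs}|\le K,\qquad \sum_{l,h}|\EE e_{ljt}e_{iht}|\le K,\qquad
\sum_{s,l,h,l',h'}|\Cov(e_{ijt}e_{i'j't},e_{lhs}e_{l'h's})|\le K .
\end{equation}

\subsection{Theoretical analysis for arbitrary estimators}

In the \emph{Gaussian design}, the entries of $\Rb$ and $\Cb$ are $\cN(0,1)$, the vectors $\mathrm{Vec}(\Fb_t)$ are $\cN(0,\Omega)$, and all of these are independent. The covariance matrix $\Omega$ is arbitrary and carries the factor strength. Put
$$\bar\lambda^2=\EE\lambda^2=N\tr\Omega,\qquad \beta=\max\big(1,\bar\lambda^2/\sqrt N\big).$$
The first theorem says that many such common components can be hidden inside white noise. It places no restriction on the relative sizes of $p_1,p_2,T$ or on $k_1,k_2$.

\begin{theorem}\label{hide}
For every even $D$ there is $c_D>0$ with the following property. Let $\cS^{(1)},\dots,\cS^{(L)}$ be independent common components from the Gaussian design, where $L\ge1$ and $L\beta^{D/2}\le c_Dn$. Then there is a bounded random array $\cU$, independent of them, such that $\cS^{(1)}+\dots+\cS^{(L)}+\cU$ is Gaussian to order $D$.
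\end{theorem}

\begin{theorem}\label{lower}
For every Gaussian design and every even $D$, there are errors that are Gaussian to order $D$ and independent of the loadings and factors, such that every estimator $\hat\Rb$ with $m$ columns satisfies
$$\frac1{k_1}\EE\tr(\Pb_{\hat\Rb}\Pb_{\Rb})\le C_D\Big(\frac{m\beta^{D/2}}n\Big)^{1/2}.$$
The estimator may use $k_1,k_2,\Omega$ and the law of the errors. The same bound holds for $\Cb$.
\end{theorem}

The left side is the expected fraction of the loading space that is captured. It tends to zero when $m=o(n)$ and $\bar\lambda^2=o\{\sqrt N(n/m)^{2/D}\}$. If only \eqref{HZZ} is assumed, unknown correlation removes the dependence on $m$.

\begin{theorem}\label{four}
There are absolute constants $c,K>0$ for which the following holds. Let $p_1=p_2=T=n$ and $\Sbb_t=\sigma f_tuv^\top$, where $u,v,f$ have independent uniform $\pm1$ entries and $\lambda^2=\sigma^2n^3\le cn^2$. There are errors, independent of $f$ and satisfying \eqref{HZZ} conditionally on every value of $(u,v)$, such that every estimator with $m$ columns satisfies $\EE\tr(\Pb_{\hat\Rb}\Pb_u)\le(2m/n)^{1/2}$.
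\end{theorem}

\section{Spectral and Iterative Least Squares Estimators for Loading Spaces}

In this section, we construct projection matrices from the data and show that they attain the lower bounds.

\subsection{The estimation of loading spaces}

Consider the two symmetric $p_1\times p_1$ matrices
$$\Mb_2(\cX)=\sum_{t=1}^T\Xb_t\Xb_t^\top,\qquad \Mb_4(\cX)=\sum_{t,s=1}^T\Xb_t\Xb_s^\top\Xb_t\Xb_s^\top .$$
The first underlies $\alpha$-PCA with $\alpha=0$. Its signal is of order $\lambda^2$, while the errors contribute an unknown mean of order $n^2$. In the second, any two of the four data entries share at most one summation index. Its signal is of order $\lambda^4$, and the unknown mean is only $O(n^3)$. Given working factor numbers $m_1\ge k_1$ and $m_2\ge k_2$, we proceed as follows.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Choose $\Mb_2$ or $\Mb_4$. Let $\hat\Rb^{(0)}$ consist of orthonormal eigenvectors for its $m_1$ eigenvalues of largest absolute value. Obtain $\hat\Cb^{(0)}$, with $m_2$ columns, in the same way from $\Xb_1^\top,\dots,\Xb_T^\top$.
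\item For $s\ge1$, let $\hat\Rb^{(s)}$ consist of the $m_1$ leading left singular vectors of $(\Xb_1\hat\Cb^{(s-1)},\dots,\Xb_T\hat\Cb^{(s-1)})$. Let $\hat\Cb^{(s)}$ consist of the $m_2$ leading left singular vectors of $(\Xb_1^\top\hat\Rb^{(s)},\dots,\Xb_T^\top\hat\Rb^{(s)})$.
\end{enumerate}
Each update in Step 2 minimizes the squared loss over the factors and one loading matrix; it is the projection step of \cite{yu2022}. For comparable dimensions, Step 1 takes $O(n^5)$ operations.

\subsection{Theoretical properties}

We treat the common component as deterministic. A random one that is independent of the errors is covered by conditioning.

\begin{asmp}\label{signal}
The numbers $k_1,k_2$ are fixed and $\max(p_1,p_2,T)\le c_1n$. Both $\nu_{k_1}(\sum_t\Sbb_t\Sbb_t^\top)$ and $\nu_{k_2}(\sum_t\Sbb_t^\top\Sbb_t)$ are at least $c_2\lambda^2$, where $c_1,c_2>0$ are fixed.
\end{asmp}

\begin{asmp}\label{generic}
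We have $\nu_{k_1}(\Mb_4(\cS))\ge c_2\lambda^4$, and likewise with $k_2$ for the transposed matrices.
\end{asmp}

If $\min(k_1,k_2)=1$, Assumption \ref{generic} follows from Assumption \ref{signal} after decreasing $c_2$. In general, take $\Rb,\Cb$ orthonormal. Then $\Rb^\top\Mb_4(\cS)\Rb$ is a quadratic function of $\sum_t\mathrm{Vec}(\Fb_t)\mathrm{Vec}(\Fb_t)^\top$, and its value at $\Omega_2\otimes\Omega_1$ is $\tr(\Omega_2^2)\Omega_1^2$. Its determinant is therefore a nonzero polynomial, and the same is true for the columns. Call a positive definite matrix \emph{regular} if neither determinant vanishes at it. All positive definite Kronecker products are regular, and so is almost every positive definite matrix. Assumption \ref{generic} holds for large $n$ whenever the normalized second-moment matrix of the factors has a regular limit.

We consider three settings.
\begin{description}
\item[Setting A.] $D$ is a multiple of $8$, Assumption \ref{generic} holds, and $\Mb_4$ is used.
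\item[Setting B.] $D$ is a multiple of $4$, the errors are uncorrelated with a common variance, and $\Mb_2$ is used.
\item[Setting C.] $D=4$, the numbers $m_1,m_2$ are bounded, and $\Mb_2$ is used.
\end{description}
All limits are as $n\to\infty$. The $O_p$ bounds are uniform over the signals and error laws allowed by the assumptions.

\begin{theorem}\label{upper}
Suppose that Assumptions \ref{cum} and \ref{signal} hold in one of Settings A--C, and that $k_1\le m_1\le n$. If $\lambda^2\gg n^{3/2}(n/m_1)^{2/D}$, then
$$\delta(\hat\Rb^{(0)},\Rb)=\begin{cases}O_p(n^{3/4}/\lambda)&\text{in Settings A and B},\\ O_p(n/\lambda)&\text{in Setting C}.\end{cases}$$
In particular, the loss tends to zero in probability. The same holds for $\hat\Cb^{(0)}$ with $m_2$ in place of $m_1$. In Setting C, Assumption \ref{cum} may be replaced by \eqref{HZZ}.
\end{theorem}

\begin{theorem}\label{oracle}
Suppose that Assumptions \ref{cum} and \ref{signal} hold in one of Settings A--C. If $m_1=k_1$, $m_2=k_2$ and $\lambda^2\gg n^{3/2+2/D}$, then
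$$\sup_{s\ge D}\big\{\delta(\hat\Rb^{(s)},\Rb)+\delta(\hat\Cb^{(s)},\Cb)\big\}=O_p(\sqrt n/\lambda).$$
\end{theorem}

The rate $\sqrt n/\lambda$ is that of a regression in which the factors and the other loading matrix are known. It is minimax optimal already for independent normal errors \citep{zhang2018}. For pervasive factors its square is of order $1/(Tp_2)$, the leading term in \cite{he2023}.

The matrix $\Mb_2$ cannot replace $\Mb_4$ in Setting A. Let $p_1=p_2=T=n$ be even, let all entries of $\cS$ be equal, and put $e_{ijt}=(-1)^{i+j+t}g_{\lceil i/2\rceil\lceil j/2\rceil\lceil t/2\rceil}$ with independent standard normal $g$'s. Assumption \ref{cum} holds for every $D$ with $K=8$. Here $\Mb_2(\cX)=\Mb_2(\cS)+\Mb_2(\cE)$, and the two terms have orthogonal ranges. The second has rank at most $n/2$ and trace $(1+o_p(1))n^3$. Hence, for $\lambda^2\le n^2$, the leading eigenvector is orthogonal to the loading with probability tending to one.

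\subsection{The boundary and the effect of overestimation}

\begin{corollary}\label{main}
Consider the Gaussian design with $p_1\asymp p_2\asymp T$, fixed $k_1,k_2$, and $\Omega$ a multiple of a fixed regular matrix. Let $D$ be a multiple of $8$ and $k_1\le m=o(n)$. Let the errors be independent of the loadings and factors and range over Assumption \ref{cum}.
\begin{enumerate}
\item If $\bar\lambda^2\gg n^{3/2}(n/m)^{2/D}$, a polynomial-time estimator with $m$ columns has $\delta(\hat\Rb,\Rb)\to0$ in probability, uniformly over the error laws.
\item If $\bar\lambda^2\ll n^{3/2}(n/m)^{2/D}$, there are error laws under which every estimator with $m$ columns has $\EE\tr(\Pb_{\hat\Rb}\Pb_{\Rb})\to0$.
\end{enumerate}
Both statements also hold, with ``positive definite'' in place of ``regular'', in Settings B and C.
\end{corollary}

This follows from Theorems \ref{lower} and \ref{upper}. By the law of large numbers, $\lambda/\bar\lambda\to1$ in probability, and the required signal assumptions hold with probability tending to one.

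In terms of factor strength, write $\lambda^2\asymp Tp_1^{\alpha_1}p_2^{\alpha_2}$ and $m\asymp n^{\mu}$ with $0\le\mu<1$. The boundary is
$$\alpha_1+\alpha_2=\frac12+\frac{2(1-\mu)}D .$$
For bounded $m$, it equals $1$ with four moments, $3/4$ with eight and $5/8$ with sixteen. The value $1/2$, the conjectured computational threshold for Gaussian noise, is its limit as $D\to\infty$ or $\mu\to1$. Under \eqref{HZZ} alone, Theorems \ref{four} and \ref{upper} give $\alpha_1+\alpha_2=1$ for every $\mu<1$.

\section{Discussion}

We have found the weakest factors whose loadings can be recovered under moment conditions, together with the exact gain from overestimating their number. Every guarantee proved from joint error moments up to order $D$ must respect \eqref{boundary}. To go below it one needs further information, such as independence or mixing of the errors, or prior knowledge of the loadings.

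Three cases are not settled here. First, our upper bounds need comparable dimensions, although Theorems \ref{hide} and \ref{lower} do not. Second, under Assumption \ref{cum} with unknown correlation, the bounds match only for $D=8,16,\dots$ and for $D=4$ with bounded $m$. Third, Assumption \ref{generic} can fail, for example when $\Fb_t$ is a uniformly distributed planar rotation. Without it, the global least squares fit still has Frobenius error at most $4\sqrt{k_1k_2}\,\tau$, with $\tau$ as in Lemma \ref{bounds}. For bounded $m$, the exponent of $n$ in that case therefore lies between $3/2+2/D$ and $3/2+4/D$. Our results are asymptotic, and we have not studied finite-sample performance.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}\Large Supplementary Materials\end{center}

Section S1 derives the theorems from the auxiliary results proved in Section S2.

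\section{Proofs of the main theorems}

\subsection{Proof of Theorem \ref{hide}}

By a \emph{graph} $\gamma$ we mean a set of $|\gamma|$ vertices with three perfect matchings, whose edges have colors $1,2,3$. Put $(n_1,n_2,n_3)=(p_1,p_2,T)$. If every edge of color $c$ is given an index in $\{1,\dots,n_c\}$, each vertex $v$ sees a cell $x(v)$. Define
$$I_\gamma(\cA)=\sum_{\text{indices}}\ \prod_v\cA_{x(v)},$$
and use the same definition for arrays of other sizes. This polynomial is multiplicative over the connected components of $\gamma$. Contracting one vertex at a time and using the Cauchy--Schwarz inequality gives $|I_\gamma(\cA)|\le\|\cA\|_F^{|\gamma|}$. Let $\Gamma$ contain one graph from each isomorphism class of connected graphs with $2\le|\gamma|\le D$, and let $a_\gamma$ be the number of automorphisms of $\gamma$. Isomorphisms preserve colors.

\begin{proof}
Write $\mathrm{Vec}(\Fb_t)=\Omega^{1/2}g_t$ with $g_t$ standard normal, and reshape $\Omega^{1/2}$ into a $k_1\times k_2\times k_1k_2$ array $\cC$. Then $\|\cC\|_F^2=\tr\Omega$ and $\cS_{ijt}=\sum_{a,b,h}\cC_{abh}R_{ia}C_{jb}g_{th}$. Wick's formula, applied to each of the three normal matrices, gives
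$$\EE\langle\cS,z\rangle^V=\sum_\gamma I_\gamma(\cC)I_\gamma(z),$$
where the sum is over all graphs on $\{1,\dots,V\}$. By multiplicativity, the $V$-th cumulant is the same sum over connected graphs. A connected graph has $V!/a_\gamma$ labelled copies. So, up to degree $D$, the formal cumulant generating function of $\cS$ is $\sum_{\gamma\in\Gamma}I_\gamma(\cC)I_\gamma(z)/a_\gamma$.

Put $\theta_\gamma=-LN^{|\gamma|/4}I_\gamma(\cC)/a_\gamma$. Then
$$|\theta_\gamma|\le L(\sqrt N\tr\Omega)^{|\gamma|/2}\le L\beta^{D/2}\le c_Dn,$$
and the hypothesis also forces $n\ge1/c_D$. Take $c_D$ to be the constant $\epsilon$ of Proposition \ref{realize}, and draw the array $\cU$ of that proposition independently of the $\cS^{(\ell)}$. Cumulants add, so the cumulant generating function of the sum agrees with $\|z\|_F^2/2$ up to degree $D$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}

\begin{proof}
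Put $L=\lfloor c_Dn/\beta^{D/2}\rfloor$. Let $\cE$ be the sum in Theorem \ref{hide}, or Gaussian white noise if $L=0$. Write $\cS^{(0)}$ for the true common component and $\Pb_\ell$ for the projection onto the row loadings of $\cS^{(\ell)}$. The data are a symmetric function of the $L+1$ independent copies, so $(\cX,\Pb_\ell)$ has the same law for every $\ell$. Since $\EE\Pb_\ell=(k_1/p_1)\Ib$,
\begin{equation}\label{exch}
\EE\tr(\Pb_{\hat\Rb}\Pb_0)=\frac{\EE\tr(\Pb_{\hat\Rb}\sum_\ell\Pb_\ell)}{L+1}
\le\frac{\sqrt m}{L+1}\Big(\EE\Big\|\sum_\ell\Pb_\ell\Big\|_F^2\Big)^{1/2}
\le\sqrt m\Big(\frac{k_1}{L+1}+\frac{k_1^2}{p_1}\Big)^{1/2}.
\end{equation}
Now use $L+1\ge c_Dn/\beta^{D/2}$, $p_1\ge n$ and $\beta\ge1$. The proof for $\Cb$ is identical.
\end{proof}

\subsection{Proof of Theorem \ref{four}}

\begin{proof}
Let $\xi^\ell_{ijt}=u^\ell_iv^\ell_jf^\ell_t$, $0\le\ell\le n$, be independent copies of the sign array, with $\ell=0$ the true one. Write $x\sim y$ if the cells $x,y$ have the same time and agree in exactly one of their other two indices. Define
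$$\Sigma_{xy}=1_{\{x=y\}}-\sigma^21_{\{x\sim y\}}\sum_{\ell=0}^n\xi_x^\ell\xi_y^\ell .$$
This matrix is nonnegative definite if $\sigma^2(\|\sum_\ell u^\ell u^{\ell\top}\|+\|\sum_\ell v^\ell v^{\ell\top}\|)\le1$. An $n\times n$ matrix of independent signs has norm at most $C\sqrt n$ with probability at least $1-2e^{-n}$. Since $\sigma^2\le c/n$, for small $c$ the condition fails with probability at most $4e^{-n}$, given any $\xi^0$.

Given all the signs, draw $\cU$ from $\cN(0,\Sigma)$ if $\Sigma$ is nonnegative definite, and put $\cU=0$ otherwise. Set $\cE=\sigma\sum_{\ell\ge1}\xi^\ell+\cU$. Its conditional law does not involve $f^0$. The law of the data given the signs is symmetric in the $n+1$ copies, so \eqref{exch} with $L=n$ gives the asserted bound.

It remains to verify \eqref{HZZ} given $\xi^0$. Let $\Sigma^0$ be defined like $\Sigma$, with the term $\ell=0$ only. Up to errors $n^{O(1)}e^{-n}$, which are negligible in \eqref{HZZ}, the moments of $\cE$ of degree at most four are generated by $\exp(z^\top\Sigma^0z/2)\,\psi(z)^n$, where
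$$\psi(z)=\EE\exp\Big(\sigma\sum_xz_x\xi^1_x-\frac{\sigma^2}2\sum_{(x,y):\,x\sim y}z_xz_y\xi^1_x\xi^1_y\Big).$$
The function $\psi$ is even and has Hessian $\sigma^2\Ib$ at zero. The covariance matrix is therefore $\Sigma^0+n\sigma^2\Ib$, and the first two sums in \eqref{HZZ} are at most $1+3n\sigma^2$. This also bounds the products of covariances in the third sum.

The fourth cumulant at cells $x,y,x',y'$ equals
$$n\sigma^4\big\{(1-b_1+b_2)\,\EE\xi^1_x\xi^1_y\xi^1_{x'}\xi^1_{y'}-b_3\big\}.$$
Here $b_1$ counts the $\sim$-related pairs among the six pairs, $b_2$ counts the splittings into two related pairs, and $b_3$ counts the splittings into two pairs of equal cells. It vanishes unless $\xi^1_x\xi^1_y=\xi^1_{x'}\xi^1_{y'}$ identically. Fix $x,y$ with a common time, and let $x',y'$ have a common time.
\begin{itemize}
\item If $x,y$ differ in both row and column, at most $4n$ pairs $(x',y')$ qualify.
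\item If $x\sim y$, then $2n$ pairs qualify at each time. At every other time than that of $x$, we have $(b_1,b_2,b_3)=(2,1,0)$ and the cumulant vanishes.
\item If $x=y$, then $x'=y'$, and the cumulant vanishes unless $x'=x$ or $x'\sim x$.
\end{itemize}
In each case $O(n)$ terms remain. Their absolute sum is $O(n^2\sigma^4)=O(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

Take $\Rb$ and $\Cb$ with orthonormal columns $u_a$ and $v_b$. Let the vectors $f_h\in\RR^T$ be an orthonormal basis of the span of the $k_1k_2$ factor series. Then $\cS$ is a combination of boundedly many arrays $u_a\otimes v_b\otimes f_h$, with coefficients at most $\lambda$ in absolute value. Contracting $\cE$ with a unit vector in one direction gives a matrix, which we call a \emph{slice}. Contracting it in two directions gives a vector, which we call a \emph{fibre}.

We use the following form of the theorem of \cite{davis1970}. Let $\Mb_0$ and $\Delta$ be symmetric, with $\Mb_0=\Pb_{\Rb}\Mb_0\Pb_{\Rb}$, and let $\hat\Rb$ consist of some eigenvectors of $\Mb_0+\Delta$. If the remaining eigenvalues lie in an interval at distance at least $g>0$ from every eigenvalue of $\Rb^\top\Mb_0\Rb$, then
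\begin{equation}\label{DK}
\delta(\hat\Rb,\Rb)\le\|\Delta\Rb\|/g .
\end{equation}

\begin{proof}
Since $m_1\le n$, we have $n^{3/4}=o(\lambda)$.

\emph{Setting A.} Write $\Mb_4(\cX)=\Mb_4(\cS)+\Delta_1+\Mb_4(\cE)$. Call the four successive factors in $\Mb_4$ the vertices $a,b,c,d$. Every pair except $\{a,d\}$ shares one summation index, and $a,d$ carry the two indices of the matrix.

The matrix $\Delta_1$ is a sum of boundedly many terms. Each has $\cE$ at $r\in\{1,2,3\}$ vertices, unit rank-one arrays at the others, and a coefficient at most $\lambda^{4-r}$ in absolute value. If the error vertices are $\{a,b,c\}$ or $\{b,c,d\}$, the term is an outer product of a unit vector with a vector $y$ as in Lemma \ref{bounds}(3). Its norm is $O_p(\lambda n^2)$. In every other case, each error vertex is adjacent to a signal vertex, and the error vertices form disjoint paths. The term is then a product of $r$ slices and some unit vectors, with norm $O_p(\lambda^{4-r}n^{3r/4})$.

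Hence $\|\Delta_1\|=O_p(\lambda^3n^{3/4})$. By Lemma \ref{bounds}(3), $\|(\Delta_1+\Mb_4(\cE))\Rb\|$ has the same bound. Weyl's inequality and $m_1-k_1+1\ge m_1/k_1$ give
$$\nu_{m_1+1}(\Mb_4(\cX))\le\|\Delta_1\|+\Big(\frac{\tr\Mb_4(\cE)^{D/4}}{m_1-k_1+1}\Big)^{4/D}
=O_p\big(\lambda^3n^{3/4}+n^3(n/m_1)^{4/D}\big)=o_p(\lambda^4).$$
By Assumption \ref{generic}, \eqref{DK} applies with $g=c_2\lambda^4/2$, with probability tending to one.

\emph{Setting B.} Here $\EE\Mb_2(\cE)$ is a multiple of the identity. Subtracting it changes neither the eigenvectors nor the algebraic order of the eigenvalues. It leaves $\Mb_2(\cS)+\Delta_1+\Wb$, with $\Wb$ as in Lemma \ref{bounds}. The fibre bound gives $\|\Delta_1\|=O_p(\lambda\sqrt n)$. As above, the eigenvalues that are not selected are at most
$$\|\Delta_1\|+(k_1\tr\Wb^{D/2}/m_1)^{2/D}=O_p\big(\lambda\sqrt n+n^{3/2}(n/m_1)^{2/D}\big)=o_p(\lambda^2).$$
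Also $\|(\Delta_1+\Wb)\Rb\|=O_p(\lambda\sqrt n+n^{3/2})=O_p(\lambda n^{3/4})$. Apply \eqref{DK} with $g=c_2\lambda^2/2$.

\emph{Setting C.} Now $n=o(\lambda)$. The bound $\|\Mb_2(\cE)\|=O_p(n^2)$ gives $\|\Mb_2(\cX)-\Mb_2(\cS)\|=O_p(\lambda n)$, and \eqref{DK} applies again. That bound also follows from \eqref{HZZ}: the mean of $\Mb_2(\cE)$ has absolute row sums at most $Kp_2T$, and each of its $p_1^2$ entries has variance at most $Kp_2T$.
\end{proof}

\subsection{Proof of Theorem \ref{oracle}}

\begin{proof}
Put $(\bar\delta,\bar\tau)=C(n^{3/4}/\lambda,\,n^{3/4+2/D})$ in Settings A and B, and $(\bar\delta,\bar\tau)=C(n/\lambda,\,n)$ in Setting C. In all cases $\bar\delta\to0$ and $\bar\tau\bar\delta=o(\lambda)$. By Theorem \ref{upper} and Lemma \ref{bounds}, and since $\tau^2\le\|\Mb_2(\cE)\|$, the following event has probability arbitrarily close to one when $C$ and $n$ are large:
\begin{itemize}
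\item both initial losses are at most $\bar\delta$, and $\tau\le\bar\tau$;
\item all fibres and slices formed from the $u_a,v_b,f_h$ have norms at most $C\sqrt n$ and $Cn^{3/4}$, respectively.
\end{itemize}
We work on this event.

Suppose that the current $\hat\Cb$ has loss $\delta\le\bar\delta$. Put $\Ab=(\Sbb_t\hat\Cb)_{t\le T}$ and $\Zb=(\Eb_t\hat\Cb)_{t\le T}$, both of size $p_1\times Tk_2$. The matrix $\Ab$ has the column space of $\Rb$, and $\nu_{k_1}(\Ab)\ge\{c_2(1-\delta^2)\}^{1/2}\lambda$. Its row space lies in $\mathrm{span}(f_h)\otimes\RR^{k_2}$. Split each column of $\hat\Cb$ into its projection onto $\Cb$ and a remainder of length at most $\delta$. This gives
$$\|\Zb\|\le C'(n^{3/4}+\bar\tau\delta)=o(\lambda),\qquad
\max\big(\|\Rb^\top\Zb\|,\|\Zb\Pb_{\Ab^\top}\|\big)\le C'(\sqrt n+n^{3/4}\delta).$$
By the theorem of \cite{wedin1972}, the loss of the $k_1$ leading left singular vectors of $\Ab+\Zb$ is at most this maximum divided by $\nu_{k_1}(\Ab)-\|\Zb\|$. So the next loss satisfies
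$$\delta'\le C''(\sqrt n+n^{3/4}\delta)/\lambda,$$
which is at most $\bar\delta$ for large $n$. The column update obeys the same inequality.

After $j$ updates the loss is at most $2C''\sqrt n/\lambda+(C''n^{3/4}/\lambda)^j$. Since $n^{3/4}/\lambda=o(n^{-1/D})$, the last term is at most $C''\sqrt n/\lambda$ for all $j\ge1+D/4$.
\end{proof}

\section{Propositions and Lemmas}

\subsection{A moment problem for invariant arrays}

In this subsection, constants depend only on $D$.

Consider $r$ connected graphs, called \emph{pieces}, with $V$ vertices in total. A \emph{diagram} $\pi$ is a perfect matching of these vertices in which every pair joins two different pieces. It is \emph{connected} if it links all the pieces together. A \emph{face} of color $c$ is a cycle that alternates between $\pi$ and the edges of color $c$. Let $\varphi_c$ be the number of such faces, and put
$$\varphi=\varphi_1+\varphi_2+\varphi_3,\qquad w(\pi)=\prod_{c=1}^3n_c^{\varphi_c-V/4}.$$
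The weight $w$ is multiplicative over the components of a diagram.

\begin{lemma}\label{faces}
A connected diagram on $r$ pieces satisfies $\varphi\le3V/4-r+2$, and hence $w(\pi)\le n^{2-r}$. If $r=2$, then $w(\pi)=1$ when $\pi$ is an isomorphism between the pieces, and $w(\pi)\le1/n$ otherwise.
\end{lemma}

\begin{proof}
Every face has at least four vertices. Thus $\varphi_c\le V/4$ and $w(\pi)\le n^{\varphi-3V/4}$. For $r=2$, the number $V/4$ is an integer, and all faces have four vertices exactly when $\pi$ is an isomorphism. It remains to bound $\varphi$, which we do by induction on $V$.

We first note that every nontrivial cut of a piece contains at least two edges. Indeed, for each color, the number of edges leaving a vertex set has the parity of the size of that set, so the total cannot be one. Let $H$ be the multigraph whose nodes are the pieces and whose edges are the pairs of $\pi$.

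\textbf{Case one}: $H$ has no cut node. By the $st$-numbering theorem \citep{lempel1967}, its nodes can be ordered so that each one, except the first and the last, has both an earlier and a later neighbor. Call a vertex \emph{up} if its $\pi$-partner is in a later piece, and \emph{down} otherwise. A face uses a colored edge with two up ends in its earliest piece, and one with two down ends in its latest piece. Each of the $3V/2$ colored edges lies in exactly one face. Each of the $r-2$ middle pieces has at least two edges joining an up vertex to a down vertex. Therefore $2\varphi\le3V/2-2(r-2)$.

\textbf{Case two}: a piece $\gamma$ is a cut node of $H$. Let $H_1$ be one component of $H-\gamma$. Let $A$ be the set of vertices of $\gamma$ matched into $H_1$, and let $A'$ be the rest of $\gamma$. Both are nonempty. Delete all colored edges between $A$ and $A'$. This separates $A\cup H_1$ from everything else.

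Each broken face crosses the cut an even number of times. So there are $2h$ deleted edges for some integer $h$, and at most $h$ broken faces. These faces leave $h$ alternating paths with both ends in $A$, and $h$ with both ends in $A'$. Close each path by a new edge of its color. Every vertex again has one edge of each color, and the new number of faces is $\varphi'\ge\varphi+h$.

The sets $A$ and $A'$ now form $q\ge1$ and $q'$ pieces, respectively. Every component of the subgraph induced on $A'$ lost at least two edges, so $q'\le h$. The matching $\pi$ is a diagram on the resulting $r-1+q+q'$ pieces. The side $A\cup H_1$ is connected, and the other side has at most $q'$ components. Every component has fewer than $V$ vertices. By induction,
$$\varphi+h\le\varphi'\le\frac{3V}4-(r-1+q+q')+2(1+q')\le\frac{3V}4-r+2+h.\qedhere$$
\end{proof}

Let $\cG$ be an array of independent standard normal variables. For a polynomial $P$, let $:\!P\!:$ denote its Wick ordering, which replaces each power of a coordinate by the monic Hermite polynomial of that degree. Wick ordering commutes with derivatives and with orthogonal changes of coordinates. Put
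$$Y_\gamma=N^{-|\gamma|/4}:\!I_\gamma\!:,\qquad Y=(Y_\gamma)_{\gamma\in\Gamma}.$$
The expectation of a product of Wick-ordered monomials is the sum over all pairings of their variables with no pair inside one monomial \citep[Theorem 3.12]{janson1997}. In our setting, each face of a pairing leaves one free index. Hence
\begin{equation}\label{diagram}
\EE\prod_{i=1}^rY_{\gamma_i}(\cG)=\sum_\pi w(\pi),
\end{equation}
summed over the diagrams on $\gamma_1,\dots,\gamma_r$. Thus $Y(\cG)$ is of order one. The next lemma shows that $Y$ nevertheless takes every value in a ball of radius of order $n$.

\begin{lemma}\label{range}
There are $\rho>0$ and $n_0$ such that, for $n\ge n_0$, every $y\in\RR^\Gamma$ with $\|y\|\le\rho n$ equals $Y(\cA)$ for some array $\cA$.
\end{lemma}

\begin{proof}
For $1\le r\le D$ and $\gamma,\eta_1,\dots,\eta_r\in\Gamma$, define the polynomial
$$\Xi_{\gamma;\eta_1,\dots,\eta_r}=\nabla^rY_\gamma[\nabla Y_{\eta_1},\dots,\nabla Y_{\eta_r}].$$
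It is a sum over choices of $r$ distinct vertices of $\gamma$ and one vertex in each $\eta_j$. The chosen vertices are paired, and the remaining variables stay Wick-ordered within each piece.

As in \eqref{diagram}, $\EE\,\Xi(\cG)^2$ is then a sum of boundedly many weights $w(\pi)$ of diagrams on $2r+2$ pieces. The prescribed pairs connect each of the two copies, so these diagrams have at most two components. Lemma \ref{faces} gives $\EE\,\Xi(\cG)^2\le Cn^{2-2r}$. For $r=1$, only connected diagrams on four pieces enter the variance, which is therefore at most $Cn^{-2}$. Moreover,
$$\EE\,\Xi_{\gamma;\eta}(\cG)=|\gamma|\,\EE Y_\gamma(\cG)Y_\eta(\cG)=\Lambda_{\gamma\eta}+O(1/n),\qquad \Lambda=\mathrm{diag}(|\gamma|a_\gamma).$$
By Chebyshev's inequality and a union bound, there is an array $g$ at which
$$\|Y\|\le C,\qquad |\Xi_{\gamma;\eta}-\Lambda_{\gamma\eta}|\le C/n,\qquad |\Xi_{\gamma;\eta_1,\dots,\eta_r}|\le Cn^{1-r}$$
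for all choices of the graphs.

For $b\in\RR^\Gamma$, put $\Psi(b)=n^{-1}Y\big(g+n\sum_\eta b_\eta\nabla Y_\eta(g)\big)$. Taylor's formula terminates at degree $D$ and gives
$$\|\Psi(b)-\Lambda b\|\le C(1/n+\|b\|^2),\qquad \|b\|\le1 .$$
Choose $\rho\le1/2$ and $n_0$ so that $C(1/n_0+4\rho^2)\le\rho$. Since $\|\Lambda^{-1}\|\le1$, the continuous map $b\mapsto\Lambda^{-1}\{y/n-\Psi(b)+\Lambda b\}$ sends the ball of radius $2\rho$ into itself. At a fixed point, which exists by Brouwer's theorem, $\Psi(b)=y/n$.
\end{proof}

\begin{proposition}\label{realize}
There is $\epsilon>0$ such that the following holds whenever $n\ge1/\epsilon$ and $\max_{\gamma\in\Gamma}|\theta_\gamma|\le\epsilon n$. Put $Q=\sum_{\gamma\in\Gamma}\theta_\gamma N^{-|\gamma|/4}I_\gamma$. There is a bounded random array $\cU$ whose cumulant generating function agrees with $\|z\|_F^2/2+Q(z)$ up to degree $D$.
\end{proposition}

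\begin{proof}
On polynomials $P$, define the linear functional
$$\widetilde\EE P=\EE\big[(e^{Q(\partial)}P)(\cG)\big];$$
the exponential series terminates. Its formal moment generating function is $\exp\{\|z\|_F^2/2+Q(z)\}$. We must represent $\widetilde\EE$, on degrees at most $D$, by a probability measure of bounded support.

\emph{Step 1: the moments of $Y$ under $\widetilde\EE$.} Gaussian integration by parts gives $\EE[(P_1(\partial)P)(\cG)]=\EE[:\!P_1\!:(\cG)\,P(\cG)]$. Hence, for $\gamma_1,\dots,\gamma_r\in\Gamma$ with $\sum_i|\gamma_i|\le D$,
\begin{equation}\label{tilde}
\widetilde\EE\prod_{i=1}^rY_{\gamma_i}=\sum_{s=0}^{D/2}\frac1{s!}\sum_{\eta_1,\dots,\eta_s\in\Gamma}\theta_{\eta_1}\cdots\theta_{\eta_s}\sum_\pi w(\pi).
\end{equation}
The last sum is over diagrams on the $r+s$ pieces in which every vertex of an $\eta_j$ is matched into some $\gamma_i$.

Let $\kappa(\gamma_1,\dots,\gamma_r)$ be the part of \eqref{tilde} that comes from connected diagrams. Every component of a diagram contains some $\gamma_i$, so the components partition $\{1,\dots,r\}$. The labels $1,\dots,s$ can be distributed over the components in $s!/(s_1!s_2!\cdots)$ ways. It follows that \eqref{tilde} equals the sum, over partitions of $\{1,\dots,r\}$, of the product of $\kappa$ over the blocks. In other words, the $\kappa$'s are the cumulants of $Y$ under $\widetilde\EE$.

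By Lemma \ref{faces}, a connected term with a given $s$ is at most $(\epsilon n)^sn^{2-r-s}=\epsilon^sn^{2-r}$ in absolute value. There is no diagram with $r=1$ and $s=0$. Using $1/n\le\epsilon$, we obtain
\begin{equation}\label{cumY}
\mu_\gamma:=\kappa(\gamma)=O(\epsilon n),\qquad \kappa(\gamma,\eta)=a_\gamma1_{\{\gamma=\eta\}}+O(\epsilon),\qquad \kappa(\gamma_1,\dots,\gamma_r)=O(\epsilon)\quad(r\ge3).
\end{equation}

\emph{Step 2: a law for $Y$.} Let $\phi(y)$ be the vector of all nonconstant monomials $y_{\gamma_1}\cdots y_{\gamma_r}$ with $\sum_i|\gamma_i|\le D$. Let $Z\sim\cN(0,\mathrm{diag}(a_\gamma))$. By \eqref{cumY},
$$\widetilde\EE\phi(Y-\mu)=\EE\phi(Z)+O(\epsilon).$$
The point $\EE\phi(Z)$ is interior to the convex hull of $\phi(\RR^\Gamma)$. Otherwise a supporting hyperplane would give a nonzero nonnegative polynomial with mean zero under the positive density of $Z$. So this point is interior to the convex hull of $\phi(\mathcal Z)$ for some finite set $\mathcal Z\subset\RR^\Gamma$ that depends only on $D$. For small $\epsilon$, there is thus a random vector $Z'$ in $\mathcal Z$ with $\EE\phi(Z')=\widetilde\EE\phi(Y-\mu)$.

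\emph{Step 3: a law for the array.} For $y\in\mathcal Z$, we have $\|\mu+y\|\le C\epsilon n$. If $\epsilon$ is small, Lemma \ref{range} gives an array $\cA_y$ with $Y(\cA_y)=\mu+y$. Obtain $\cU$ from $\cA_{Z'}$ by applying independent Haar orthogonal matrices in the three directions. It is bounded.

By the first fundamental theorem for orthogonal groups \citep{weyl1939}, the polynomials invariant under these transformations are spanned by the constants and the $I_\gamma$ of all graphs. Each $Y_\gamma$ is invariant and has leading part $N^{-|\gamma|/4}I_\gamma$. By induction on the degree, every invariant polynomial of degree at most $D$ is a linear combination of $1$ and the entries of $\phi(Y-\mu)$. By Step 2, its mean at $\cU$ equals its value under $\widetilde\EE$. Finally, both the law of $\cU$ and $\widetilde\EE$ are invariant. Averaging over the group extends the equality to every polynomial of degree at most $D$.
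\end{proof}

\subsection{Bounds for the errors}

In this subsection, Assumption \ref{cum} holds and $\max(p_1,p_2,T)\le c_1n$.

Consider a product of at most $D$ errors, called \emph{vertices}. Each vertex has three index variables, and each variable belongs to one or two vertices. Variables that belong to only one vertex are \emph{loose}, and each is summed against a deterministic unit vector. The other variables are summed with weight one. By the moment--cumulant formula, the expectation of the total is a sum over partitions $\varpi$ of the vertices into blocks of size at least two. Let $\Theta_\varpi$ be the contribution of $\varpi$, with all weights and cumulants replaced by their absolute values.

An \emph{exploration} starts with some variables known and makes all of them known by two kinds of moves. It may \emph{guess} one variable. Or, once the three variables of some vertex are known, it may \emph{reveal} all variables of the vertices in that block. Its \emph{cost} is the number of guesses.

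\begin{lemma}\label{explore}
Split the loose variables into two sets. If explorations that start from these sets have costs $g_1$ and $g_2$, then $\Theta_\varpi\le Cn^{(g_1+g_2)/2}$.
\end{lemma}

\begin{proof}
We may assume that each exploration reveals every block exactly once. Fix its starting variables, and sum the product of absolute cumulants over the other variables in the reverse order of the moves. The variables revealed with a block do not occur in any block revealed earlier, so by Assumption \ref{cum} they contribute at most $K$. A guess contributes at most $c_1n$. The sum is therefore at most $Cn^{g_i}$.

Now apply the Cauchy--Schwarz inequality to $\Theta_\varpi$, with the product of absolute cumulants as the measure and the weights of the two sets as the two functions. The squared weights of each set sum to one, which gives the claim.
\end{proof}

\begin{lemma}\label{bounds}
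Let $u,v,f$ be deterministic unit vectors. Put $\Wb=\Mb_2(\cE)-\EE\Mb_2(\cE)$ and $\tau^2=\max_{\|a\|=\|b\|=1}\sum_t(a^\top\Eb_tb)^2$.
\begin{enumerate}
\item[(1)] Fibres formed from $u,v,f$ have norm $O_p(n^{1/2})$, slices have norm $O_p(n^{3/4})$, and $\|\Mb_2(\cE)\|=O_p(n^2)$.
\item[(2)] If $4$ divides $D$, then $\|\Wb u\|=O_p(n^{3/2})$, $\tr\Wb^{D/2}=O_p(n^{1+3D/4})$ and $\tau=O_p(n^{3/4+2/D})$.
\item[(3)] If $8$ divides $D$, then $\|\Mb_4(\cE)u\|=O_p(n^3)$ and $\tr\Mb_4(\cE)^{D/4}=O_p(n^{1+3D/4})$. Moreover, $y=\sum_{t,s}f_s\Eb_t\Eb_s^\top\Eb_tv$ has norm $O_p(n^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The covariance matrix of the vector $e$ of all errors has norm at most $K$, which gives the fibre bound. The Schur test gives $\Var(e^\top\Ab e)\le(K+2K^2)\|\Ab\|_F^2$ for deterministic $\Ab$. For a slice $\Zb$, it follows that $\|\EE\Zb\Zb^\top\|\le Cn$ and $\EE\|\Zb\Zb^\top-\EE\Zb\Zb^\top\|_F^2\le Cn^3$. Similarly, $\|\EE\Mb_2(\cE)\|\le Cn^2$ and $\EE\|\Wb\|_F^2\le Cn^4$.

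For the other parts, we view a matrix product as a chain of \emph{links}, one for each factor. The row and column indices of a factor are its left and right \emph{legs}. The forward exploration starts from the left legs of the first link and completes the links from left to right. The backward exploration does the reverse. Within a link, divide the vertices into three classes:
\begin{itemize}
\item $V_-$ contains those whose block meets an earlier link;
\item $V_0$ contains those whose block lies inside the link;
\item $V_+$ contains the rest, whose blocks meet a later link.
\end{itemize}
On reaching the link, the forward exploration knows its left legs and all variables of $V_-$. The backward exploration knows its right legs and all variables of $V_+$. We call these vertices \emph{free} in the respective direction. The \emph{total cost} of a link is the number of guesses made in it by the two explorations together.

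(2) Let $\Bb$ be the symmetric matrix indexed by pairs $(i,j)$, with entries
$$B_{(i,j),(i',j')}=\sum_t(e_{ij't}e_{i'jt}-\EE e_{ij't}e_{i'jt}).$$
Evaluating its quadratic form at product vectors gives $\tau^2\le KT+\|\Bb\|$.

A link of $\Wb$ or $\Bb$ has two vertices, and three variables to be determined in either direction. By inclusion--exclusion, the centering removes exactly those partitions in which some link is a block. So $V_0$ is empty. If both vertices are free in one direction, the total cost is at most $0+3$. Otherwise each direction has a free vertex, which leaves at most one guess. By Lemma \ref{explore}, for $2r\le D$,
$$|\EE u^\top\Wb^ru|\le Cn^{3r/2},\qquad |\EE(\Bb^r)_{(i,j),(i,j)}|\le Cn^{3r/2}.$$
Take $r=2$ for the first claim. Then take the even number $r=D/2$ and sum over coordinate vectors. This gives the bound on $\tr\Wb^{D/2}$, and also $\|\Bb\|^{D/2}\le\tr\Bb^{D/2}=O_p(n^{2+3D/4})$, which bounds $\tau$.

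(3) A link of $\Mb_4$ has vertices $a,b,c,d$, internal variables $ab,ac,bc,bd,cd$, a left leg at $a$ and a right leg at $d$. Six variables must be determined in each direction. We claim that the total cost is at most six. The link is symmetric under reversal, so we describe explorations in the forward direction.

\emph{Suppose $V_0$ is empty.} If all four vertices are free in one direction, the total cost is at most $0+6$. Otherwise, some variable joins $V_-$ to $V_+$ and is never guessed. Each of the other six variables is guessed in at most one direction.

\emph{Suppose $|V_0|\ge3$.} Three guesses suffice in each direction. If $V_0$ is one block containing $d$, guess the variables of $d$. If $V_0=\{a,b,c\}$, guess $ab$, $ac$ and the right leg. If $V_0$ consists of two pairs, guess $ab$ and $ac$, and reveal the pair containing $a$. The other pair contains $b$ or $c$, which has only one unknown variable left.

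\emph{Suppose $|V_0|=2$ and both other vertices are free in one direction.} In that direction, choose a vertex of $V_0$ that does not carry the unknown leg. It has at most one unknown variable, so the cost is at most one. In the opposite direction, first complete one vertex of $V_0$. Its partner has a variable that is neither shared with it nor the known leg, and this variable needs no guess. The cost there is at most five.

\emph{Suppose $|V_0|=2$ and each direction has a free vertex.} If the free vertex is not $a$, it supplies three of the six variables. If it is $a$, then $V_0$ contains $b$ or $c$, say $b$. Guessing $bc$ and $bd$ reveals $cd$, and at most the right leg remains. So each direction costs at most three.

This proves the claim. By Lemma \ref{explore}, $|\EE u^\top\Mb_4(\cE)^ru|\le Cn^{3r}$ for $4r\le D$. The first two bounds follow by taking $r=2$, and by taking the even number $r=D/4$ and summing over coordinate vectors.

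Finally, $\|y\|^2$ is a chain of two triangles. In the first triangle, the vertices $b,c$ each carry a loose variable, and $d$ carries the leg shared with the second triangle. Vertices outside $V_0$ are free backward. We assign the loose variables to the two explorations as follows.
\begin{itemize}
\item If $V_0$ is empty, give both to the forward exploration. The costs are at most four forward and zero backward.
\item If $V_0$ contains $b$ and $c$, give that of $b$ to the forward exploration and that of $c$ to the backward one. The costs are at most $2+2$ if $d\in V_0$, and at most $3+1$ otherwise.
\item If $V_0$ is $\{b,d\}$ or $\{c,d\}$, give both to the forward exploration. The costs are at most $2+1$.
\end{itemize}
The second triangle is the mirror image of the first. Lemma \ref{explore} gives $\EE\|y\|^2\le Cn^4$.
\end{proof}

\end{document}
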